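# A randomly shifted truncated hyperbolic smoothing Newton method and the evaluation complexity of finite minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Tang recently proposed a truncated hyperbolic smoothing Newton method for minimizing the maximum of $m$ smooth functions of $n$ variables. Their global theorem concerns a convergent subsequence, and bounds neither the number of iterations nor the number of retained components. We modify the method by adding small random constants to the components and by tracking the truncated ones with occasionally refreshed Taylor models. Assume twice continuously differentiable components, a bounded level set, and known derivative bounds near it. The method always stops at a point where the convex hull of the $\varepsilon$-active gradients is within $\varepsilon$ of the origin. In expectation, it retains $\tilde O(n)$ components per iteration and makes $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$ component evaluations. With Lipschitz Hessians the cost falls to $\tilde O(m\varepsilon^{-4/3}+n\varepsilon^{-3/2})$, whereas untruncated methods need order $m\varepsilon^{-3/2}$ in the worst case. When $m$ and $n/\ln m$ are at least polynomially large in $1/\varepsilon$, we prove that the first term of each bound is necessary for every randomized method. These bounds count evaluations, not arithmetic operations.

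**Keywords:** finite minimax problems; hyperbolic smoothing; truncation; evaluation complexity; lower bounds

**Mathematics Subject Classification:** 90C47, 90C60, 65K05

## 1. Introduction

We study the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with $m\ge2$ smooth, possibly nonconvex components. In Chebyshev fitting and in discretized semi-infinite programs, $m$ is often much larger than $n$.

Smoothing methods replace $f$ by a smooth aggregate, for example the exponential one [1] or the hyperbolic one [2]. Since the aggregate involves all components, several methods differentiate only those that are close to the maximum [3–5]. Zhao and Tang [6] brought this truncation to hyperbolic smoothing. Their Theorem 1 assumes twice continuously differentiable components, a bounded level set, and a condition on the parameters. It asserts that a subsequence of the iterates tends to a Clarke stationary point. It gives no rate, and it does not guarantee that any component is ever removed.

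Rates are known for methods that evaluate all $m$ components at every iterate. First-order composite methods take $O(\varepsilon^{-2})$ iterations [7]. With Lipschitz Hessians, the barrier method of Hinder and Ye [8] solves $O(\varepsilon^{-7/4})$ trust-region subproblems, and the second-order composite method of Nabou and Necoara [9] takes $O(\varepsilon^{-3/2})$ iterations. These papers use different stationarity measures. However, for a single function in high dimension, a gradient of norm at most $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ query points when the gradient is Lipschitz, and $\Omega(\varepsilon^{-3/2})$ when the Hessian is Lipschitz [10]. Identical components thus force an untruncated method to make $\Omega(m\varepsilon^{-2})$ or $\Omega(m\varepsilon^{-3/2})$ evaluations.

The closest work on reducing the coefficient of $m$ is that of Carmon, Jambulapati, Jin and Sidford [11]. For convex Lipschitz components, they reach objective accuracy $\varepsilon$ with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ evaluations, and show that the first term is essentially optimal. For nonconvex sums, variance reduction lowers the cost of second-order methods [12]. We know of no corresponding second-order result for the nonconvex maximum (1.1).

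Our contributions are as follows. They refer to the stationarity notion of Definition 1, here with both tolerances equal to $\varepsilon$.

- Under the smoothness and level set assumptions of [6], and with known derivative bounds, a modified method retains $\tilde O(n)$ components per iteration and makes $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$ evaluations, both in expectation. When it is restarted with suitably decreasing tolerances, every accumulation point is stationary (Theorems 1 and 2).
- If the Hessians are also Lipschitz, the expected cost is $\tilde O(m\varepsilon^{-4/3}+n\varepsilon^{-3/2})$ (Corollary 1).
- For $m$ and $n/\ln m$ at least polynomially large in $1/\varepsilon$, no randomized method improves the first term of either bound (Theorem 3). For $m\ge\varepsilon^{-19}$, a variant attains this term up to a constant in every dimension (Theorem 4).

Several ingredients have known origins. Making one pass through all components per ball comes from [11]. Geometric or exponential shifts that leave few values near a maximum are used in graph decomposition [13, 14], and our use of them is related to Clarkson's sampling for linear programs [15]. The lower bound uses the random rotation and soft projection of [10] and the hidden indices of [11]. The new steps are the truncated model of Section 4, which obtains accurate stationarity from coarse information on most components, and the hard instance of Section 6.

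Section 2 fixes the notation and assumptions. Sections 3 and 4 treat the smoothing function and its truncation. Section 5 presents and analyzes the method. Section 6 proves the lower bound, Section 7 compares the bounds, and Section 8 concludes.

## 2. Preliminaries

We use the Euclidean norm and the induced operator norms. The convex hull of $A$ is $\operatorname{co}A$, the smallest eigenvalue of $\mathbf B$ is $\sigma_{\min}(\mathbf B)$, and $\mathcal L_{f,c}=\{x\mid f(x)\le c\}$. An *evaluation* returns the value, gradient and Hessian of one component at one point. A call that needs only part of this information also counts as one evaluation.

**Definition 1.** A point $x$ is *$(\varepsilon,\delta)$-stationary* if

$$\operatorname{dist}\big(0,\ \operatorname{co}\{\nabla f_i(x)\mid f(x)-f_i(x)\le\delta\}\big)\le\varepsilon .$$

It is *weakly $(\varepsilon,\delta)$-stationary* if some probability vector $\lambda\in\mathbb R^m$ satisfies

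$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad\sum_i\lambda_i\big(f(x)-f_i(x)\big)\le\delta .$$

The first notion is classical [16] and implies the second. For $\varepsilon=\delta=0$, both mean Clarke stationarity. Our upper bounds use the first notion and our lower bound uses the second.

**Assumption 1.** The set $\mathcal L_{f,c}$ is bounded for some $c>f(x_0)$.

**Assumption 2.** Every $f_i$ is twice continuously differentiable.

Let $Q$ be a convex set containing all points within distance $1$ of $\mathcal L_{f,c}$, and let $\gamma,\omega>0$ satisfy

$$\|\nabla f_i\|\le\gamma,\qquad\|\nabla^2f_i\|\le\omega\qquad\text{on }Q,\ i\in I.$$

Such constants exist because $Q$ can be chosen compact. Let $H\in(0,\infty]$ be a common Lipschitz constant of the Hessians on $Q$, where $H=\infty$ means that none is assumed. Finally, let $\Delta\ge f(x_0)-\inf f$.

The method uses $\gamma$, $\omega$ and $H$, but not $\Delta$. The symbol $O$ hides constants that depend on these four numbers. The symbol $\tilde O$ also hides powers of $\ln m$ and $\ln(1/\varepsilon)$.

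## 3. Hyperbolic smoothing

Let $\varphi_\tau(u)=(u+\sqrt{u^2+\tau^2})/2$ with $\tau>0$. Direct calculation gives $0<\varphi_\tau'<1$, $0<\varphi_\tau''\le1/(2\tau)$, and

$$0<\varphi_\tau(u)-\max\{0,u\}\le\frac\tau2,\qquad\varphi_\tau(u)-u\varphi_\tau'(u)=\frac{\tau^2}{2\sqrt{u^2+\tau^2}}\le\frac\tau2.\tag{3.1}$$

For $a\in\mathbb R^N$, write $\max a$ for its largest entry and define

$$M_\tau(a)=\inf_{t\in\mathbb R}\Big\{t+\sum_{j=1}^N\varphi_\tau(a_j-t)\Big\}.$$

The expression in braces is the smoothing function of [2, 6]. We minimize over $t$ so that the resulting weights sum to one.

**Proposition 1.** *The function $M_\tau$ is infinitely differentiable, and $w=\nabla M_\tau(a)$ is a probability vector with positive entries. Moreover:*

(i) $0\le M_\tau(a)-\max a\le N\tau/2$;

(ii) $\sum_jw_j(\max a-a_j)\le N\tau/2$;

(iii) $0\preceq\nabla^2M_\tau(a)\preceq\mathbf I/(2\tau)$.

*Proof.* If $N=1$, then $M_\tau(a)=a_1$. Let $N\ge2$. The infimum is attained at the unique root $t$ of $\sum_j\varphi_\tau'(a_j-t)=1$. This root is a smooth function of $a$ by the implicit function theorem, and $w_j=\varphi_\tau'(a_j-t)$.

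Assertion (i) follows from (3.1), since $\min_t\{t+\sum_j\max\{0,a_j-t\}\}=\max a$. The second part of (3.1) gives $M_\tau(a)\le\sum_jw_ja_j+N\tau/2$, which together with (i) proves (ii).

Put $d_j=\varphi_\tau''(a_j-t)$. Then $\nabla^2M_\tau(a)=\operatorname{diag}(d)-dd^T/\sum_jd_j$, and (iii) follows from the Cauchy–Schwarz inequality. $\square$

## 4. Truncated hyperbolic smoothing with random shifts

Fix tolerances $0<\varepsilon\le\gamma$ and $0<\delta\le c-f(x_0)$, an integer $\Lambda\ge1$, and an order $s\in\{0,1,2\}$. The choice $s=2$ requires $H<\infty$. With $(L_0,L_1,L_2)=(\gamma,\omega,H)$, set

$$\begin{gathered}\mu=\frac{\delta}{2\Lambda+1},\qquad\rho=\frac12\Big(\frac{\mu}{8L_s}\Big)^{1/(s+1)},\qquad r=\min\Big\{1,\ \rho,\ \frac\mu\varepsilon,\ \max\Big\{\frac{\varepsilon}{64\omega},\sqrt{\frac{\varepsilon}{16H}}\Big\}\Big\},\\[2pt] P=\frac{\varepsilon r}{8},\qquad\theta=\frac{8P}{\mu},\qquad\tau=\frac{P\varepsilon}{64\gamma(m+2)},\qquad p=(2m)^{-1/(\Lambda+1)}.\end{gathered}\tag{4.1}$$

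Here $\mu$ is the truncation parameter and $r$ bounds the step length. All components are reevaluated after a displacement of $\rho$. Note that $P\le\mu/8$ and $\theta\le1$.

Draw independent integers $\ell_i\in\{0,\dots,\Lambda\}$ with $\Pr(\ell_i=j)$ proportional to $p^j$. Define

$$g_i=f_i+2\mu\ell_i,\qquad g=\max_ig_i,\qquad\text{so that}\quad f\le g\le f+\delta-\mu.\tag{4.2}$$

**Proposition 2.** *For every fixed $x\in\mathbb R^n$ and every $\kappa>0$,*

$$\Pr\big(|\{i\mid g(x)-g_i(x)\le2\mu\}|>\kappa\big)\le2(\Lambda+1)e^{-p^2\kappa}.$$

*Proof.* First let the $\ell_i$ be unbounded geometric variables, with $\Pr(\ell_i\ge j)=p^j$. The required law is obtained by conditioning on $E=\{\max_i\ell_i\le\Lambda\}$, and $\Pr(E)\ge1-mp^{\Lambda+1}=1/2$.

For $h\in\mathbb R$, let $E_h$ be the event that more than $\kappa$ of the numbers $g_i(x)$ are at least $h$, while none is at least $h+4\mu$. Condition on the set of indices with $g_i(x)\ge h$. Each of them independently satisfies $g_i(x)\ge h+4\mu$ with probability at least $p^2$. Hence $\Pr(E_h)\le e^{-p^2\kappa}$.

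On $E$, the integer $j=\lfloor(g(x)-f(x))/(2\mu)\rfloor$ lies in $\{0,\dots,\Lambda\}$. The event in the statement then implies $E_h$ with $h=f(x)+2\mu(j-1)$. Sum over the possible values of $j$ and divide by $\Pr(E)$. $\square$

Now let $\bar x,z\in\mathcal L_{f,c}$ satisfy $\|\bar x-z\|\le\rho$. Let $\tilde g_i$ be the Taylor polynomial of $g_i$ of order $s$ at $z$. The truncated index set is

$$\bar I=\{i\in I\mid\tilde g_i(\bar x)\ge\max_j\tilde g_j(\bar x)-\mu\}.\tag{4.3}$$

For $i\in\bar I$, let $q_i$ be the second-order Taylor polynomial of $g_i$ at $\bar x$. Put $v=g(\bar x)$.

**Proposition 3.** *If $\|y-\bar x\|\le r$, then*

$$|g_i(y)-\tilde g_i(y)|\le\mu/8,\qquad\theta\|\nabla f_i(y)-\nabla\tilde g_i(y)\|\le\varepsilon/16\qquad(i\in I),\tag{4.4}$$

$$|g_i(y)-q_i(y)|\le P/4,\qquad\|\nabla f_i(y)-\nabla q_i(y)\|\le\varepsilon/32\qquad(i\in\bar I).\tag{4.5}$$

*Furthermore, $v=\max_{i\in\bar I}g_i(\bar x)$, and*

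$$g_i(\bar x)\ge v-\tfrac54\mu\quad(i\in\bar I),\qquad\tilde g_i(\bar x)<v-\tfrac78\mu\quad(i\notin\bar I).\tag{4.6}$$

*Proof.* The points $y,\bar x,z$ lie in $Q$, and $\|y-z\|\le2\rho$. The value error of $\tilde g_i$ is therefore at most $L_s(2\rho)^{s+1}=\mu/8$, and its gradient error is at most $L_s(2\rho)^s=\mu/(16\rho)$. Since $\theta=\varepsilon r/\mu$ and $r\le\rho$, this gives (4.4).

The gradient error of $q_i$ is at most $\min\{2\omega r,Hr^2/2\}\le\varepsilon/32$. Integration from $\bar x$ gives (4.5).

Finally, $|\max_j\tilde g_j(\bar x)-v|\le\mu/8$. With (4.3) and (4.4), this gives (4.6) and shows that every index with $g_i(\bar x)=v$ lies in $\bar I$. $\square$

Define two vectors of polynomials, each with one constant entry:

$$a(y)=\Big(-P,\ \big(q_i(y)-v\big)_{i\in\bar I}\Big),\qquad b(y)=\Big(0,\ \big(\theta(\tilde g_i(y)-v+\mu/2)\big)_{i\notin\bar I}\Big).$$

The truncated smoothing function is

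$$\bar\Phi(y)=M_\tau(a(y))+M_\tau(b(y))+\frac{2P}{r^2}\|y-\bar x\|^2.\tag{4.7}$$

Forming it requires new evaluations only for $i\in\bar I$. The second term prevents the truncated components from rising to the level $v$. Its weight $\theta$ is small enough that the errors in their gradients do not spoil the stationarity test.

The vectors $a$ and $b$ have $m+2$ entries in total, and

$$\frac{(m+2)\tau}{2}=\frac{P\varepsilon}{128\gamma}<P.\tag{4.8}$$

By Proposition 3, $\max a(\bar x)=\max b(\bar x)=0$. Proposition 1 therefore yields

$$\bar\Phi(\bar x)<P,\qquad\bar\Phi(y)\ge\max a(y)+\max b(y)+\frac{2P}{r^2}\|y-\bar x\|^2\ge-P.\tag{4.9}$$

Also, by (4.4) and (4.5), every entry of $a$ and $b$ has gradient of norm at most $2\gamma$ on the ball $\|y-\bar x\|\le r$.

**Proposition 4.** *If $\bar\Phi(y)\le\bar\Phi(\bar x)$, then $\|y-\bar x\|<r$ and $g(y)\le v+\mu/4$. In addition:*

(i) *if $\max a(y)\le-P/2$, then $g(y)\le v-P/4$;*

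(ii) *if $\max a(y)>-P/2$ and $\|\nabla\bar\Phi(y)\|\le\varepsilon/8$, then $y$ is $(\varepsilon,\delta)$-stationary for* (1.1).

*Proof.* Since $\max a\ge-P$ and $\max b\ge0$, (4.9) gives

$$\|y-\bar x\|<r,\qquad\max a(y)<P,\qquad\max b(y)<2P.$$

Because $2P/\theta=\mu/4$, the last inequality implies $\tilde g_i(y)<v-\mu/4$ for $i\notin\bar I$. By (4.4) and (4.5),

$$g_i(y)<v-\mu/8\le v-P\quad(i\notin\bar I),\qquad g_i(y)\le v+\max a(y)+P/4\quad(i\in\bar I).$$

This proves (i), and also $g(y)\le v+5P/4\le v+\mu/4$.

For (ii), consider the weight vectors $\nabla M_\tau(a(y))$ and $\nabla M_\tau(b(y))$. In each, delete the weights of entries lying more than $P/4$ below the corresponding maximum, and renormalize. Call the results $\lambda$ and $\lambda'$.

By Proposition 1(ii) and (4.8), the total deleted weight is at most $\varepsilon/(32\gamma)$. The two vectors thus change by at most $\varepsilon/(16\gamma)$ in total in the $\ell_1$ norm. The weighted sum of gradients changes by at most $\varepsilon/8$. The quadratic term in (4.7) has gradient of norm at most $4P/r=\varepsilon/2$. Hence

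$$\Big\|\sum_{i\in\bar I}\lambda_i\nabla q_i(y)+\theta\sum_{i\notin\bar I}\lambda_i'\nabla\tilde g_i(y)\Big\|\le\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon2.$$

Using (4.4) and (4.5), we obtain

$$\Big\|\sum_{i\in\bar I}\lambda_i\nabla f_i(y)+\theta\sum_{i\notin\bar I}\lambda_i'\nabla f_i(y)\Big\|\le\frac{3\varepsilon}4+\frac\varepsilon{32}+\frac\varepsilon{16}<\varepsilon.\tag{4.10}$$

The weight of the constant entry $-P$ was deleted, so $\sum_{i\in\bar I}\lambda_i=1$. The coefficients in (4.10) therefore sum to at least one, and normalizing them does not increase the norm.

It remains to check that every index with a positive coefficient is $\delta$-active. If $\lambda_i>0$, then $q_i(y)\ge v-3P/4$, so $g_i(y)\ge v-P$. If $\lambda_i'>0$, the corresponding entry of $b(y)$ is at least $-P/4$, so

$$g_i(y)\ge v-\frac\mu2-\frac\mu{32}-\frac\mu8\ge v-\frac{3\mu}4.$$

In both cases $g(y)-g_i(y)\le\mu$. By (4.2), $f(y)-f_i(y)\le\mu+2\mu\ell_i\le\delta$. $\square$

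## 5. A randomly shifted truncated smoothing Newton method

A *sweep* at $z$ evaluates all components at $z$ up to order $s$ and stores the polynomials $\tilde g_i$.

---

**Algorithm 1.** Randomly shifted truncated hyperbolic smoothing Newton method

**Step 1.** Compute (4.1) and draw the shifts (4.2). Set $k=0$, $z=x_0$ and $\nu=4P/r^2$. Make a sweep at $z$.

**Step 2.** If $\|x_k-z\|>\rho$, set $z=x_k$ and make a sweep at $z$. With $\bar x=x_k$, compute the set $\bar I_k$ by (4.3). Evaluate the components in $\bar I_k$ at $x_k$, form (4.7), and set $y=x_k$.

**Step 3.** While $\|\nabla\bar\Phi(y)\|>\varepsilon/8$, compute

$$\mathbf B=\nabla^2\bar\Phi(y)+\max\{0,\nu-\sigma_{\min}(\nabla^2\bar\Phi(y))\}\mathbf I,\qquad h=-\mathbf B^{-1}\nabla\bar\Phi(y),$$

and replace $y$ by $y+th$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$\bar\Phi(y+th)\le\bar\Phi(y)+\tfrac t4\langle\nabla\bar\Phi(y),h\rangle.$$

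**Step 4.** If $\max a(y)>-P/2$, return $y$. Otherwise set $x_{k+1}=y$, increase $k$ by one, and go to Step 2.

---

**Lemma 1.** *Let $x_k,z\in\mathcal L_{f,c}$ and $L=\nu+2\omega+2(m+2)\gamma^2/\tau$. Step 3 makes no evaluations and ends after at most $768(Lr/\varepsilon)^2$ Newton steps.*

*Proof.* By Proposition 1 and the chain rule, $\|\nabla^2\bar\Phi\|\le L$ on the ball $\|y-x_k\|\le r$. All inner iterates lie in its interior by Proposition 4. Thus $\nu\mathbf I\preceq\mathbf B\preceq3L\mathbf I$.

Let $0<t\le\nu/L$. As long as the segment from $y$ to $y+th$ lies in the ball,

$$\bar\Phi(y+th)-\bar\Phi(y)\le t\langle\nabla\bar\Phi(y),h\rangle+\tfrac{L}{2}t^2\|h\|^2\le\tfrac t2\langle\nabla\bar\Phi(y),h\rangle<0.$$

The segment cannot reach the boundary, where $\bar\Phi\ge P>\bar\Phi(x_k)$. The accepted stepsize is therefore at least $\nu/(2L)$, and each step lowers $\bar\Phi$ by at least

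$$\frac14\cdot\frac{\nu}{2L}\cdot\frac{(\varepsilon/8)^2}{3L}.$$

The total decrease is less than $2P=\nu r^2/2$ by (4.9), which gives the bound. $\square$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, choose the parameters as in Section 4, and let $D=32(\Delta+\delta)/\varepsilon$.*

(i) *For every outcome of the shifts, Algorithm 1 returns an $(\varepsilon,\delta)$-stationary point $y$ with $f(y)\le f(x_0)+\delta$. It makes at most $1+D/r$ outer iterations and at most $1+D/\rho$ sweeps.*

(ii) *Let $\kappa_0=\ln(2\Lambda+2)+n\ln(1+6\gamma D/\mu)$. For every $u\ge0$,*

$$\Pr\Big(\max_k|\bar I_k|>(2m)^{2/(\Lambda+1)}(\kappa_0+u)\Big)\le e^{-u}.$$

(iii) *The expected number of evaluations is at most*

$$m\Big(1+\frac D\rho\Big)+(2m)^{2/(\Lambda+1)}(\kappa_0+1)\Big(1+\frac Dr\Big).\tag{5.1}$$

*Proof.* (i) By induction and Proposition 4, every iteration except the last lowers $g$ by at least $P/4=\varepsilon r/32$. The induction applies because

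$$f(x_k)\le g(x_k)\le g(x_0)\le f(x_0)+\delta-\mu\le c.$$

Since $g(x_0)-\inf g\le\Delta+\delta$, there are at most $D/r$ such iterations. Each moves by less than $r$, so the path $x_0,x_1,\dots$ has length at most $D$. Its length between two sweeps exceeds $\rho$, which bounds their number. The assertions about the output follow from Proposition 4.

(ii) All iterates lie in $X=\mathcal L_{f,c}\cap\{x\mid\|x-x_0\|\le D\}$. Fix, independently of the shifts, a maximal $\mu/(3\gamma)$-separated subset $\mathcal N$ of $X$. Comparison of volumes gives $|\mathcal N|\le(1+6\gamma D/\mu)^n$.

For each $k$, choose $x'\in\mathcal N$ within distance $\mu/(3\gamma)$ of $x_k$. By (4.6), every $i\in\bar I_k$ satisfies

$$g(x')-g_i(x')\le\tfrac54\mu+\tfrac23\mu<2\mu.$$

Apply Proposition 2 at all points of $\mathcal N$ and add the probabilities.

(iii) Integrating (ii) gives $\mathbb E\max_k|\bar I_k|\le(2m)^{2/(\Lambda+1)}(\kappa_0+1)$. A sweep costs $m$ evaluations, and the rest of iteration $k$ costs $|\bar I_k|$. $\square$

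**Corollary 1.** *Under Assumptions 1 and 2, take $\delta=\varepsilon$ small and $\Lambda=\lceil\log_2m\rceil$. Then $\mathbb E\max_k|\bar I_k|=\tilde O(n)$, and the costs are as follows.*

| Hessians | $s$ | Evaluations in sweeps | Other evaluations (expected) |
|---|---|---|---|
| continuous | 0 | $\tilde O(m\varepsilon^{-2})$, values only | $\tilde O(n\varepsilon^{-2})$ |
| continuous | 1 | $\tilde O(m\varepsilon^{-3/2})$, no Hessians | $\tilde O(n\varepsilon^{-2})$ |
| Lipschitz | 1 | $\tilde O(m\varepsilon^{-3/2})$, no Hessians | $\tilde O(n\varepsilon^{-3/2})$ |
| Lipschitz | 2 | $\tilde O(m\varepsilon^{-4/3})$ | $\tilde O(n\varepsilon^{-3/2})$ |

*Proof.* We have $(2m)^{2/(\Lambda+1)}\le4$, $\kappa_0=\tilde O(n)$, $D=O(1/\varepsilon)$ and $1/\rho=\tilde O(\varepsilon^{-1/(s+1)})$. Moreover, $1/r=\tilde O(1/\varepsilon)$ in general, and $1/r=\tilde O(\varepsilon^{-1/2})$ if $H<\infty$ and $s\ge1$. Substitute these estimates in (5.1). $\square$

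The first row corresponds to the cost model of [6], in which only retained components are differentiated. In that row, the total number of gradients and Hessians depends on $m$ only through logarithms.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\varepsilon_j\in(0,\gamma]$ satisfy $\sum_j\varepsilon_j\le c-f(x_0)$. Put $y_0=x_0$, and let $y_{j+1}$ be the output of Algorithm 1 started at $y_j$ with $\varepsilon=\delta=\varepsilon_j$. For every outcome of the shifts, $\{y_j\}$ is bounded and all its accumulation points are Clarke stationary.*

*Proof.* By Theorem 1(i), $f(y_{j+1})\le f(y_j)+\varepsilon_j\le c$. Hence all runs are well defined and the sequence is bounded. Let $\lambda^j$ be a probability vector certifying the approximate stationarity of $y_j$, $j\ge1$. Given an accumulation point $x^*$, pass to a subsequence with $(y_j,\lambda^j)\to(x^*,\lambda^*)$. Then $\sum_i\lambda_i^*\nabla f_i(x^*)=0$, and $\lambda_i^*>0$ implies $f_i(x^*)=f(x^*)$. $\square$

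**Remark 1.** Theorem 1 of [6] also requires, in the notation of that paper, $\sigma^2(p_k)>m\tau_k(L+\delta)/(\alpha\lambda^*\beta)$, where $L$ bounds the Hessian of the smoothing function. At $t=f(x)$, the second derivative of that function in $t$ is at least $1/(2\tau_k)$. The right-hand side thus exceeds $m/2$, which conflicts with $\sigma(p_k)\to0$. Theorem 2 needs no such condition.

## 6. A lower bound for randomized methods

Let $\mathcal C$ be the class of problems (1.1) with $C^2$ components, bounded level sets, $x_0=0$ and $f(0)-\inf f\le\Delta$, for which the bounds $\gamma,\omega,H$ hold on all of $\mathbb R^n$. A randomized method chooses each index and point from the previous answers and a random seed. Its queries and its arithmetic are unrestricted.

We build a chain of $T$ links. Each link is carried by one unknown component, and passing it lowers the objective only slightly. Fix nondecreasing $C^\infty$ functions $h,\psi,\chi,w$ on $\mathbb R$ with the following properties:

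- $h=0$ on $[-\frac12,\frac12]$, $h'\le1$, $h'=1$ on $(-\infty,-1]\cup[1,15]$, and $h'=0$ on $[16,\infty)$;
- $\psi=0$ on $(-\infty,1]$, $\psi=6$ on $[15,\infty)$, and $\psi'\le\frac12$;
- $0\le\chi\le4$, $\chi'\le1$, $\chi'=1$ on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$;
- $w=0$ on $(-\infty,1]$, $w(u)=u-2$ for $u\ge3$, and $w'\le1$.

For $0<\alpha\le\frac12$ and $y\in\mathbb R^T$, define

$$F(y)=-\alpha\sum_{t=1}^Th(y_t)-\alpha\sum_{t=1}^{T-1}\chi(y_t)\psi(y_{t+1}),\qquad W_t(y)=w\big(\psi(y_{t-1})-y_t\big),$$

with the convention $y_0=15$. Given an injection $\sigma:\{1,\dots,T\}\to I$, let $F_{\sigma(t)}=F+W_t$, and let $F_i=F$ for the remaining indices. Then

$$\max_iF_i(0)=4,\qquad F_i\ge-40\alpha T,\qquad\|\nabla F_i\|\le\Gamma:=9\alpha\sqrt T+2.\tag{6.1}$$

The second and third derivatives of $F_i$ are bounded by an absolute constant. Indeed, each summand depends on at most two consecutive coordinates, so $F_i$ splits into a fixed number of sums over disjoint blocks.

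**Lemma 2.** (i) *If $|y_t|<\frac12$ for all $t>j$, then near $y$ the functions $F,W_1,\dots,W_j$ depend only on $y_1,\dots,y_j$, and $W_t=0$ for $t\ge j+2$.*

(ii) *Suppose that $y_T\le15$ and that the probability vector $\lambda$ satisfies $\sum_i\lambda_i(\max_lF_l(y)-F_i(y))\le1$. Let $e=\sum_i\lambda_i\nabla F_i(y)$. Then $e_t\le-\alpha/2$ for some $t$ with $y_t\le15$.*

*Proof.* Assertion (i) follows from the intervals on which $h$, $\psi$ and $w$ vanish.

For (ii), put $a_t=-\partial_tF(y)$ and $d_t=\lambda_{\sigma(t)}w'(\psi(y_{t-1})-y_t)$, with $d_{T+1}=0$. These numbers are nonnegative, $d_t=0$ if $y_t>15$, and

$$-e_t=a_t+d_t-\psi'(y_t)d_{t+1}.$$

Let $A$ be the maximum of $a_t+d_t$ over the indices $t\ge1$ with $y_t\le15$. Every $d_t$ is at most $A$, so $-e_t\ge A/2$ at a maximizing index. It suffices to show that $A\ge\alpha$.

Suppose that $A<\alpha$. If $y_t\le15$, then $h'(y_t)<1$, and hence $|y_t|<1$. For such an index $t<T$, we also have $y_{t+1}\le15$, since otherwise $a_t\ge\alpha\chi'(y_t)\psi(y_{t+1})=6\alpha$. There is therefore an index $t_0$ such that

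$$y_t>15\quad(1\le t<t_0),\qquad|y_t|<1\quad(t_0\le t\le T).$$

It follows that $W_t(y)=0$ for $t\ne t_0$, while $W_{t_0}(y)\ge3$ and $w'(6-y_{t_0})=1$. The hypothesis on $\lambda$ gives $3(1-\lambda_{\sigma(t_0)})\le1$. Thus $d_{t_0}\ge\frac23>\alpha$, a contradiction. $\square$

We embed the chain in $\mathbb R^n$ following [10]. Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. Put $\eta=\alpha/240$, $R=2\Gamma/\eta$, and

$$\beta(x)=\sqrt{1+\|x\|^2/R^2},\qquad\xi(x)=\frac{x}{\beta(x)},\qquad G_i(x)=F_i(U^T\xi(x))+\eta R^2(\beta(x)-1).$$

**Lemma 3.** *The function $G=\max_iG_i$ has bounded level sets, and $G(0)-\inf G\le4+40\alpha T$. We have $\|\nabla G_i\|\le3\Gamma$, and the second and third derivatives of $G_i$ are bounded by an absolute constant $C_0\ge1$. If $\langle u_T,\xi(x)\rangle\le15$, then $x$ is not weakly $(\alpha/4,1)$-stationary for $G$.*

*Proof.* The first two assertions follow from (6.1). We have $\|\xi\|\le R$ and $\nabla(R^2\beta)=\xi$. The Jacobian $\xi'=(\mathbf I-\xi\xi^T/R^2)/\beta$ has norm at most $1$. By scaling, the second and third derivatives of $\xi$ are bounded by absolute multiples of $R^{-1}$ and $R^{-2}$. Since $R\ge\Gamma\ge2$, the chain rule gives the derivative bounds.

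Let $y=U^T\xi(x)$ satisfy $y_T\le15$, and let $\sum_i\lambda_i(G(x)-G_i(x))\le1$. Take $e$ and $t$ from Lemma 2(ii). Then

$$d:=\sum_i\lambda_i\nabla G_i(x)=\xi'(x)Ue+\eta\,\xi(x).$$

If $\|x\|\ge R$, then $\|d\|\ge\eta R/\sqrt2-\Gamma=(\sqrt2-1)\Gamma>\alpha/4$.

If $\|x\|<R$, then $\beta\le\sqrt2$ and

$$\langle u_t,d\rangle=\frac{e_t}{\beta}+y_t\Big(\eta-\frac{\langle y,e\rangle}{\beta R^2}\Big).$$

Because $|\langle y,e\rangle|\le R\Gamma$, the factor in parentheses lies in $[\eta/2,3\eta/2]$. Since $y_t\le15$, we get $\langle u_t,d\rangle\le-\alpha/(2\sqrt2)+3\alpha/32<-\alpha/4$. $\square$

**Theorem 3.** *Let*

$$\rho_*=\max\{(\delta/\omega)^{1/2},(\delta/H)^{1/3}\},\qquad T_*=\frac{\Delta}{\varepsilon\rho_*}.$$

*There is an absolute constant $C$ with the following property. Suppose that*

$$C\varepsilon\rho_*\le\delta\le\frac\Delta C,\qquad C\Big(\varepsilon\sqrt{T_*}+\frac\delta{\rho_*}\Big)\le\gamma,\qquad m\ge T_*,\qquad n\ge C\Big(T_*+\frac{\delta^2}{\varepsilon^2\rho_*^2}\Big)\ln m.\tag{6.2}$$

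*Then, for every randomized method that makes at most $mT_*/C$ evaluations, there is a problem in $\mathcal C$ on which its output fails to be weakly $(\varepsilon,\delta)$-stationary with probability at least $1/2$.*

*Proof.* Put

$$\alpha=\frac{4C_0\varepsilon\rho_*}{\delta},\qquad T=\Big\lfloor\frac{T_*}{320C_0}\Big\rfloor,\qquad f_i(x)=\delta\,G_i\Big(\frac{x}{C_0\rho_*}\Big).$$

By (6.2), $T_*\ge C^2$. For large $C$, we therefore have $\alpha\le\frac12$, $12\le T\le m/2$ and $T_*/C\le T/16$. Lemma 3 gives the bounds $\omega$ and $H$, as well as

$$f(0)-\inf f\le4\delta+160C_0\varepsilon\rho_*T\le\Delta,\qquad\|\nabla f_i\|\le108\varepsilon\sqrt T+6\delta/\rho_*\le\gamma.$$

Thus the problem lies in $\mathcal C$. Weak $(\varepsilon,\delta)$-stationarity for $f$ corresponds to weak $(\alpha/4,1)$-stationarity for $G$. We may therefore work with $G$ and a method making $N\le mT/16$ evaluations. Fix its seed, and draw $U$ and $\sigma$ independently and uniformly.

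*An auxiliary run.* Keep a counter $j$, initially $0$. At a query $(i,x)$, first increase $j$ by one if $j<T$ and $i=\sigma(j+1)$. Then answer by the formula for $G_i$ with two changes: replace the columns $u_t$, $t>j$, by zero, and omit the terms $W_t$, $t>j$.

Let $E$ be the following event: at every query point $x$ of this run, and at its output, $|\langle u_t,\xi(x)\rangle|<\frac12$ for all $t$ exceeding the value of the counter just before that point was chosen. By Lemma 2(i) and induction on the queries, the true and auxiliary runs coincide on $E$.

*The event $E$ is likely.* Condition on $\sigma$, and consider the $l$-th point of the auxiliary run. The event that the counter equals $j$ before this point is determined by $u_1,\dots,u_j$. On that event, so is the point itself. Given these columns, each $u_t$ with $t>j$ is uniform on the unit sphere of a space of dimension at least $n-T$.

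A uniform unit vector $u\in\mathbb R^d$ satisfies the standard bound $\Pr(|\langle u,v\rangle|\ge\zeta)\le2e^{-d\zeta^2/2}$ for $\|v\|\le1$. Since $\|\xi\|\le R$,

$$\Pr(E^c)\le2(N+1)T\exp\Big(-\frac{n-T}{8R^2}\Big)\le\frac14.$$

The last inequality holds for large $C$ by (6.2), because $N\le m^2$ and $R=480(9\sqrt T+2/\alpha)$.

*The counter advances slowly.* Extend the auxiliary run indefinitely by querying all indices cyclically. Condition on $U$ and $\sigma(1),\dots,\sigma(j)$, where $j<T$. While the counter equals $j$, the queried indices follow a fixed list until $\sigma(j+1)$ occurs. This index is uniform among $m-j\ge m/2$ possibilities. Hence this stage takes more than $m/4$ queries with conditional probability at least $1/2$.

The number of such long stages stochastically dominates a binomial variable with parameters $T$ and $1/2$. By Hoeffding's inequality, it is at least $T/4$ with probability at least $1-e^{-T/8}\ge3/4$. In that case, the counter is still below $T$ after $N$ queries.

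With probability at least $1/2$, the true output thus satisfies $|\langle u_T,\xi(x)\rangle|<\frac12$, and Lemma 3 shows that it is not weakly stationary. Averaging over the seed yields a fixed pair $(U,\sigma)$ with the same failure probability. $\square$

## 7. Optimality and the role of the tolerance $\delta$

Fix $\Delta,\gamma,\omega,H$, and first let $\delta=\varepsilon$ be small. Then

$$T_*=\Delta H^{1/3}\varepsilon^{-4/3}\quad(H<\infty),\qquad T_*=\Delta\omega^{1/2}\varepsilon^{-3/2}\quad(H=\infty).$$

Use $s=2$ in the first case and $s=1$ in the second.

For small $\varepsilon$, the first two conditions in (6.2) hold, and $\rho_*^{-2}\le T_*$. Theorem 3 therefore applies whenever $m\ge T_*$ and $n\ge2CT_*\ln m$. In this range, a method that always succeeds has worst-case expected cost $\Omega(mT_*)$. By Corollary 1, Algorithm 1 attains this order up to logarithmic factors if, in addition, $n\le m\varepsilon^{1/6}$ in the first case or $n\le m\varepsilon^{1/2}$ in the second.

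For very large $m$, a different inner iteration removes both the logarithms and the upper restriction on $n$. We have not optimized the exponent $19$ below.

**Theorem 4.** *Fix $\Delta,\gamma,\omega,H$, let $\delta=\varepsilon$ be sufficiently small, and let $m\ge\varepsilon^{-19}$. Among randomized methods that always return an $(\varepsilon,\varepsilon)$-stationary point, the optimal expected number of evaluations, in the worst case over $\mathcal C$ and all dimensions, is $\Theta(m\varepsilon^{-4/3})$ if $H<\infty$ and $\Theta(m\varepsilon^{-3/2})$ if $H=\infty$.*

*Proof.* Only the upper bound remains. Take $\Lambda=3$. In (4.7), replace $M_\tau$ by the exponential smoothing

$$M'(a)=\tau'\ln\sum_je^{a_j/\tau'},\qquad\tau'=\frac{P\varepsilon}{256\gamma\ln(m+1)}.$$

Its weights $w=\nabla M'(a)$ satisfy $M'(a)=\sum_jw_ja_j-\tau'\sum_jw_j\ln w_j$. Hence Proposition 1(i) and (ii) hold with $\tau'\ln N$ in place of $N\tau/2$. The errors for $a$ and $b$ add up to at most the quantity in (4.8), so (4.9) and Proposition 4 remain valid. On the ball $\|y-x_k\|\le r$, we now have $\|\nabla^2\bar\Phi\|\le L':=\nu+2\omega+8\gamma^2/\tau'$.

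Modify Step 3 as follows. In $\nabla\bar\Phi(y)$, replace each of the two weighted averages of gradients by an unweighted average of $B=\lceil(64\gamma/\varepsilon)^2\rceil$ of its terms, with repetitions allowed. Choose them so that each error is at most $\varepsilon/32$. This is possible by Maurey's argument [17], since independent sampling gives mean squared error at most $4\gamma^2/B$. Call the resulting vector $\hat d$, and move to $y-\hat d/L'$.

If $\|\nabla\bar\Phi(y)\|>\varepsilon/8$ and $0<t\le1/L'$, then

$$\bar\Phi(y-t\hat d)-\bar\Phi(y)\le-\tfrac t2\big(\|\nabla\bar\Phi(y)\|^2-\|\hat d-\nabla\bar\Phi(y)\|^2\big)\le-\tfrac{3t\varepsilon^2}{512},$$

where the segment stays in the ball as in Lemma 1. Each inner loop thus has $O(PL'/\varepsilon^2)$ steps, and Theorem 1(i) still holds. Since $1/r=O(1/\varepsilon)$, we have $L'=O(\varepsilon^{-3}\ln m)$. Also $P(1+D/r)=O(1)$, so the whole run has $O(\varepsilon^{-5}\ln m)$ inner steps.

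The gradients of the Taylor polynomials do not involve the shifts. Each $x_k$ is therefore determined by the problem and by a word listing the chosen terms and the ends of the inner loops. This word has length $O(\varepsilon^{-7}\ln m)$ over an alphabet of $m+2$ letters. All iterates consequently lie in a set $\mathcal N$, fixed before the shifts are drawn, with $\ln|\mathcal N|=O(\varepsilon^{-7}\ln^2m)$.

Using this set in the proof of Theorem 1(ii) gives $\mathbb E\max_k|\bar I_k|=O(\sqrt m\,\varepsilon^{-7}\ln^2m)$. The expected cost outside the sweeps is then $O(\sqrt m\,\varepsilon^{-9}\ln^2m)$, which is $O(m)$ because $\varepsilon^{-9}\le m^{9/19}$. The sweeps cost $m(1+D/\rho)=O(mT_*)$. $\square$

**Remark 2.** Let $H<\infty$ and let $\delta$ vary. Under (6.2), and for small $\delta$, the coefficient of $m$ in Theorem 3 has order $\Delta H^{1/3}\varepsilon^{-1}\delta^{-1/3}$. For fixed $\Lambda$, so does the bound on the number of sweeps in Theorem 1.

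Taking $\delta$ to be a sufficiently large constant multiple of $\varepsilon^{3/2}$ gives the lower bound $\Omega(m\varepsilon^{-3/2})$ for large $m$ and $n$. This bound persists for all smaller $\delta$, since the stationarity requirement only becomes stronger. In this regime, truncation can lower the order of the coefficient of $m$ only if $\delta/\varepsilon^{3/2}\to\infty$.

## 8. Conclusion

With random shifts and stored Taylor models, the truncation strategy of [6] has a provable benefit. Under the same assumptions on the problem, the modified method retains $\tilde O(n)$ components in expectation and has an explicit evaluation bound. With Lipschitz Hessians, it needs only $\tilde O(\varepsilon^{-4/3})$ passes through all components to reach an $(\varepsilon,\varepsilon)$-stationary point. For large $m$ and $n$, this exponent is optimal.

The analysis assumes exact arithmetic, including the scalar equation that defines $M_\tau$. For $s\ge1$, the inner iteration still processes all $m$ stored polynomials, so the savings matter most when evaluations are expensive. We have not tested the method numerically, and we do not address the local rate for fixed $\tau$ considered in [6]. The optimal cost for small $n$ or moderate $m$, and for deterministic methods, remains open.
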